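# How Large Can the Smoothing Parameter Be? Minimax Rates for Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods such as ZO-AdaMM estimate a gradient from two function values taken a distance $\mu$ apart. They are compared both by their convergence rate and by the size of $\mu$ that they tolerate. We determine the best possible trade-off between the two. For smooth stochastic nonconvex problems in dimension $d$, with $T$ pairs of queries at distance at least $\mu$, the minimax squared gradient norm has order

$$\sqrt{d/T}+\min\{\mu^2,\ (d^2\mu^4/T)^{1/3}\}.$$

If the pairs are the random forward differences of ZO-AdaMM, the rate gains one further term, $d\mu/\sqrt T$. Both rates are tight up to absolute constants, over all randomized algorithms, whenever they lie between $C\log d/d$ and $1$. In this range the rate proved for ZO-AdaMM can be improved by a factor $\sqrt d$ while its smoothing parameter grows by a factor $\sqrt T$, and no further. The first rate also has a plateau: between $T=d/\mu^4$ and $T=d^2/\mu^2$, more queries do not reduce the order of the error.

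## 1 Introduction

Every finite-difference method must decide how far apart to place its queries. A small smoothing parameter $\mu$ keeps the bias low, but the two values may then be too close to compare reliably. For this reason Chen et al. [1] treat tolerance to $\mu$ as a measure of quality and tabulate it next to the convergence rate. For unconstrained nonconvex problems, their method ZO-AdaMM has rate $O(d/\sqrt T+d^2/T)$, up to logarithms, with $\mu=1/\sqrt{dT}$.

Each entry of such a table is a sufficient condition for one algorithm. It does not exclude a better use of the same queries, through momentum, adaptive learning rates or bias correction. This leads to our question: *for a prescribed $\mu$, what is the best rate of any algorithm?*

**Contributions.** We find the minimax rate as a function of $d$, $T$ and $\mu$, both for the oracle of ZO-AdaMM and for arbitrary pairs of queries (Theorem 1). The main result is the lower bound, which has three consequences.

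- The optimal rate $\sqrt{d/T}$ survives up to $\mu\asymp d^{-1/2}$ for forward differences and up to $\mu\asymp(d/T)^{1/4}$ for arbitrary pairs. No processing of forward differences closes this gap.
- With arbitrary pairs, the cost of an $\varepsilon$-stationary point jumps from $d/\varepsilon^4$ to $d^2/\varepsilon^2$ as $\mu$ passes from $c\varepsilon$ to $C\varepsilon$.
- The plateau persists even if each sample may be evaluated at $d^2$ separated points.

**Related work.** Random-direction methods for nonconvex problems were analyzed in [2, 3], and ZO-AdaMM has been re-examined in [4, 5]. Duchi et al. [6] proved the $\sqrt{d/T}$ lower bound for convex problems with unrestricted pairs. Shamir [7] showed that central differences have second moment $O(d)$ at every radius. For independent additive noise, see [8] for quadratic dependence on $d$, [9] for nonconvex upper bounds, and [10, 11] for recent minimax results under higher-order smoothness. Peng et al. [12] give nonconvex ZO lower bounds under a bound on the curvature trace. To our knowledge, none of these works bounds the error from below in terms of the distance between queries.

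Our construction takes its randomly rotated chain from Carmon et al. [13] and its waiting-time argument from Arjevani et al. [14]. The information bound adapts the proof of the van Trees inequality [15].

## 2 Preliminaries: ZO Oracles with a Prescribed Radius

We seek a stationary point of $f(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$. We use the assumptions of [1, Theorem 1], with constants normalized to one.

**A1:** Every $f(\cdot;\xi)$ has a $1$-Lipschitz gradient.

**A2:** Every $f(\cdot;\xi)$ is $1$-Lipschitz.

**A3:** $f(0)-\inf f\le1$.

Fix $0<\mu\le1$. In each of $T$ rounds a fresh sample $\xi$ is drawn, and the algorithm receives the exact values $f(x;\xi)$ and $f(x';\xi)$. We consider two oracles.

- *Separated oracle.* The algorithm chooses any $x,x'$ with $\|x-x'\|\ge\mu$.
- *Forward oracle.* The algorithm chooses $x$. Then a uniform unit vector $u$ is drawn and revealed, and $x'=x+\mu u$. This is the oracle of ZO-AdaMM.

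Algorithms may be adaptive and randomized, and may output any $\hat x\in\mathbb R^d$. Let $\mathcal E_{\rm sep}$ and $\mathcal E_{\rm fwd}$ be the infimum over algorithms of the supremum of $\mathbb E\|\nabla f(\hat x)\|^2$ over problems satisfying A1–A3. Clearly $\mathcal E_{\rm sep}\le\mathcal E_{\rm fwd}\le1$. Define

$$\rho_{\rm sep}=\sqrt{\frac dT}+\min\Big\{\mu^2,\Big(\frac{d^2\mu^4}{T}\Big)^{1/3}\Big\},\qquad \rho_{\rm fwd}=\rho_{\rm sep}+\frac{d\mu}{\sqrt T}.$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Gradient Estimation from Small to Large Radius

The upper bounds come from stochastic gradient descent with one of three estimators. Let $u,u'$ be independent uniform unit vectors, let $0<h\le\mu$, and set

$$
\begin{aligned}
\hat g_1&=\tfrac d\mu\,[f(x+\mu u;\xi)-f(x;\xi)]\,u,\\
\hat g_2&=\tfrac d\mu\,[f(x+\mu u/2;\xi)-f(x-\mu u/2;\xi)]\,u,\\
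\hat g_3&=d\,[f(x+hu'+\mu u;\xi)-f(x+hu';\xi)]\,\big(u/\mu-u'/h\big).
\end{aligned}
$$

The first two are the usual forward and central differences. The third makes one call to the forward oracle at a perturbed point. It lowers the bias from $\mu$ to $O(h+\mu/d)$ at the cost of more variance.

**Proposition 1.** *For $d\ge2$ and $\star\in\{\mathrm{sep},\mathrm{fwd}\}$, we have $\mathcal E_\star\le C(\rho_\star+1/d)$.*

*See Appendix A for the proof.*

## 4 Lower Bounds for Nonconvex Optimization

### 4.1 Hiding a chain from distant queries

Chain constructions force an algorithm to discover hidden directions one after another. They do not directly give the right dependence on $d$ for function values. A weak estimate of the next direction, scaled up to a long vector, already activates the next link. Central differences taken far from the chain then reveal that direction cheaply.

We therefore give each link two directions. The *key* $v_j$ affects the function globally, but the chain is flat along it until it has been found. The *lock* $a_j$ affects the function only near the current end of the chain. A hint about the key appears only at points that have constant correlation with the lock.

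Every informative query must thus enter one small ball. A separated second query must leave that ball, so a smooth random bump can add noise of order $\mu^2$ to the first value alone.

**Proposition 2.** *Let $d\ge2$ and $C\log d/d\le\lambda^2\le1$. In each case below, for every algorithm there is a problem satisfying A1–A3 on which $\|\nabla f(\hat x)\|\ge c\lambda$ with probability at least $1/3$.*

*(a) Each round uses two arbitrary distinct points, and $T\le cd/\lambda^4$.*

*(b) Each round uses the forward oracle, and $T\le cd^2\mu^2/\lambda^4$.*

*(c) Each round evaluates one sample at a batch of at most $d^2$ points with pairwise distances at least $\mu$, where $\lambda\le\mu/6$ and $T\le cd^2\mu^4/\lambda^6$.*

*See Appendix B for the proof.*

### 4.2 The minimax rate

**Theorem 1.** *Let $d$ exceed an absolute constant and let $\star\in\{\mathrm{sep},\mathrm{fwd}\}$. If $\rho_\star\ge C\log d/d$, then*

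$$c\min\{1,\rho_\star\}\le\mathcal E_\star\le C\min\{1,\rho_\star\}.$$

**Proof.** Proposition 1 and $\mathcal E_\star\le1$ give the upper bound. For the lower bound, take the largest summand of $\rho_\star$, cap it at one, and let $\lambda^2$ be a small constant multiple of the result. Apply Proposition 2(a) if that summand is $\sqrt{d/T}$, part (b) if it is $d\mu/\sqrt T$, and part (c) otherwise. ∎

For $\mu^2\gg\log d/d$, the separated oracle passes through three phases. The error falls as $T^{-1/2}$ until $T\asymp d/\mu^4$. It stays of order $\mu^2$ until $T\asymp d^2/\mu^2$. It then falls as $T^{-1/3}$.

**Corollary 1.** *Let $T/d\to\infty$ with $T\le d^3/(C\log d)^2$. Then $\mathcal E_{\rm fwd}=O(\sqrt{d/T})$ if and only if $\mu=O(d^{-1/2})$. Likewise, $\mathcal E_{\rm sep}=O(\sqrt{d/T})$ if and only if $\mu=O((d/T)^{1/4})$.*

**Proof.** Theorem 1 applies because $\sqrt{d/T}\ge C\log d/d$, and sufficiency follows by substitution. For the forward oracle, the term $d\mu/\sqrt T$ gives necessity. For the separated oracle, one entry of the minimum must be $O(\sqrt{d/T})$. This means $\mu^4=O(d/T)$ or $\mu^4=O((dT)^{-1/2})$, and the second condition implies the first since $T\le d^3$. ∎

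## 5 Extended Analysis

**Convex optimization.** The convex guarantee in [1] contains an additive term of order $\mu$. No algorithm can remove it before $T$ has order $d^2$.

**Proposition 3.** *Let $T\le cd^2$, with $d$ above an absolute constant. For every algorithm using the separated oracle, there is a problem with convex $1$-Lipschitz samples such that*

$$\mathbb Ef(\hat x)-\min_{\|x\|\le1}f(x)\ge c\mu.$$

*See Appendix C for the proof.*

**Comparison with other ZO methods.** Table 1 places Corollary 1 beside two nonconvex entries of [1, Table 1]. Standard estimators attain the last two rows. What is new is that no algorithm improves on them.

| Method | Oracle | Smoothing parameter $\mu$ | Rate |
|---|---|---|---|
| ZO-SGD [2] | Gaussian forward | $O(1/(d\sqrt T))$ | $O(\sqrt{d/T}+d/T)$ |
| ZO-AdaMM [1] | forward | $O(1/\sqrt{dT})$ | $O(d/\sqrt T+d^2/T)$ |
| **Best possible** | forward | up to $\Theta(d^{-1/2})$ | $\Theta(\sqrt{d/T})$ |
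| **Best possible** | separated | up to $\Theta((d/T)^{1/4})$ | $\Theta(\sqrt{d/T})$ |

*Table 1: Rates for the squared gradient norm. The last two rows hold in the range of Corollary 1.*

## 6 Conclusion

We have determined how the smoothing parameter limits stochastic nonconvex ZO optimization, for forward differences and for arbitrary pairs. As in [13, 14], the lower bound needs the dimension to be large relative to the accuracy, here $d/\log d\gtrsim\varepsilon^{-2}$. We do not settle the trade-off at higher accuracy, or the convex trade-off for $T\gg d^2$.

# Appendix

## A Proof of Proposition 1

Suppose that $\|\mathbb E\hat g-\nabla f(x)\|\le b$ and $\mathbb E\|\hat g\|^2\le V$ at every $x$. Run $x_{t+1}=x_t-\alpha\hat g$ from $x_1=0$. By A1,

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac\alpha2\mathbb E\|\nabla f(x_t)\|^2+\tfrac\alpha2b^2+\tfrac{\alpha^2}2V.$$

With $\alpha=\sqrt{2/(VT)}$, a uniformly chosen iterate satisfies

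$$\mathbb E\|\nabla f(\hat x)\|^2\le b^2+2\sqrt{2V/T}.\tag{1}$$

Let $\varrho\in[0,1]$ be independent of $u,u'$ and such that $\varrho u$ is uniform in the unit ball. Then $\mathbb E(1-\varrho)=1/(d+1)$. The smoothing identity [16] states that

$$\mathbb E[(d/s)f(x+su)u]=\mathbb E\nabla f(x+s\varrho u)\qquad(s>0).$$

Also, A1 and A2 give $\mathbb E[f(z+\mu u;\xi)-f(z;\xi)]^2\le2\mu^2/d+\mu^4/2$ for every $z$.

For $\hat g_1$ we may therefore take $b=\mu$ and $V=2d+d^2\mu^2/2$.

For $\hat g_2$, the difference of the two values is odd and $\mu$-Lipschitz in $u$. The Poincaré inequality on the sphere bounds its second moment by $\mu^2/(d-1)$. So we may take $b=\mu$ and $V=2d$; compare [7].

For $\hat g_3$, the smoothing identity applied in $u$ and in $u'$ gives

$$\mathbb E\hat g_3=\mathbb E\nabla f(x+h\varrho u')+\mathbb E\big[\nabla f(x+hu'+\mu\varrho u)-\nabla f(x+h\varrho u'+\mu u)\big].$$

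So we may take $b=2h+\mu/d$. If $\mu^2\ge1/d$, we may also take $V=10d^2\mu^4/h^2$.

Now apply (1) in three cases.

- If $\mu^2\le1/d$, then $\hat g_1$ gives $O(1/d+\sqrt{d/T})$.
- If $\mu^2>1/d$ and $T\le d^2/\mu^2$, then $\hat g_1$ gives $O(d\mu/\sqrt T)=O(\rho_{\rm fwd})$, and $\hat g_2$ gives $O(\mu^2+\sqrt{d/T})=O(\rho_{\rm sep})$.
- Otherwise $h=(d\mu^2/\sqrt T)^{1/3}$ is at most $\mu$, and $\hat g_3$ gives $O(h^2+d^{-2})=O(\rho_{\rm sep}+1/d)$. ∎

## B Proof of Proposition 2

We work in coordinates magnified by $1/\lambda$. Put

$$N=\lfloor\lambda^{-2}\rfloor,\qquad M=\mu/\lambda,\qquad K=\lfloor M^2/36\rfloor.$$

The separation becomes $M$. We have $M\le\sqrt{2N}$, $K\le N$ and $N\le d/(C\log d)$. In particular $d$ is large.

### B.1 The mean function

Fix smooth monotone functions $\chi,\Psi:\mathbb R\to[0,1]$ such that

- $\chi=1$ on $(-\infty,1/16]$ and $\chi=0$ on $[1/8,\infty)$;
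- $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$.

Let $\delta>0$ be a small constant depending only on $\chi$ and $\Psi$, and let $\theta=\delta^2/8$. Fix a smooth $\Phi$ with $0\le\Phi'\le1$ that vanishes on $(-\infty,\theta]$, has $\Phi'=1$ on $[2\theta,1]$, and is constant on $[2,\infty)$.

Set $\kappa(t)=t^2\chi(t^2/\theta^2)$. Then $\kappa(t)=t^2$ for $|t|\le\theta/4$ and $\kappa(t)=0$ for $|t|\ge\theta$. By scaling, $\sup|\kappa''|$ does not depend on $\theta$.

Draw a uniformly random orthonormal system $v_1,\dots,v_N$. Given these keys, draw independent locks $a_1,\dots,a_N\sim\mathcal N(0,I/n)$ in their orthogonal complement, whose dimension is $n=d-N$. Call the draw *admissible* if $3/4\le\|a_j\|^2\le2$ for all $j$. This fails with probability at most $2Ne^{-cd}$. The estimates in B.1 and B.2 concern admissible draws.

Write $y_i=\langle v_i,x\rangle$, $s_j=\langle a_j,x\rangle$, $x_\perp=x-\sum_iy_iv_i$ and $p_k=v_1+\dots+v_k$. For $i\le0$, set $\Psi(y_i)=1$ and $p_i=0$. Define

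$$
\begin{aligned}
r_j(x)&=\|x_\perp\|^2+\sum_{1\le i<j}(y_i-1)^2+y_j^2+\sum_{i>j}\kappa(y_i),\\
H_j(x)&=\chi(r_j(x))\,\big(\delta s_j+\delta^2\Psi(s_j/\delta)\,y_j\big),\\
S(x)&=\sum_{j=1}^N\Psi(y_{j-1})\Phi(y_j),\qquad U=S+\sum_{j=1}^NH_j.
\end{aligned}
$$

On the support of $H_j$ we have $|s_j|\le1$, $|y_j|<1/2$, and $y_i>1/2$ for $i<j$. These supports are therefore disjoint.

Since $r_j$ is nonnegative with bounded Hessian, $\|\nabla r_j\|^2\le Cr_j$. Hence $\|\nabla H_j\|\le C_1\delta$ with $C_1$ independent of $\delta$, and $\|\nabla^2H_j\|\le C$. The Hessian of $S$ is tridiagonal in $y$ with bounded entries. Altogether,

$$|U|\le CN,\qquad\|\nabla U\|\le C\sqrt N,\qquad\|\nabla^2U\|\le C.$$

For every $R\ge\sqrt N$, the function $\chi(\|x\|^2/(16R^2))U(x)$ thus has Hessian norm at most $C$ and gradient norm at most $C_2\sqrt N$, with $C_2$ independent of $R$. Fix $R=(C_2+5)\sqrt N$. Let $Q(x)$ equal $\|x\|^2/2$ for $\|x\|\le R$ and $R\|x\|-R^2/2$ otherwise. The mean function is

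$$F(x)=Q(x)-\chi\big(\|x\|^2/(16R^2)\big)\,U(x).$$

**Lemma 1.** *If $\|x\|\ge R$ or $y_N<1/2$, then $\|\nabla F(x)\|>\delta^2/2$.*

**Proof.** For $\|x\|\ge R$ the gradient has norm at least $R-C_2\sqrt N\ge5$. Suppose that $\|x\|<R$ and $\|\nabla F(x)\|\le\delta^2/2$. Let $j$ be the first index with $y_j<1/2$.

Near $x$ we have $F=G-H_j$, where $G=\|\cdot\|^2/2-S$. Therefore $\|\nabla G(x)\|\le\beta:=(C_1+1)\delta$. We examine the orthogonal components of $\nabla G$, writing $\partial_i$ for the derivative along $v_i$.

- The component orthogonal to all keys is $x_\perp$.
- For $i<j$, we have $|\partial_iG|=|y_i-\Phi'(y_i)|\ge|y_i-1|$.
- For $i>j$, either $\kappa(y_i)=0$ or $\partial_iG=y_i$. In both cases $\kappa(y_i)\le(\partial_iG)^2$.
- Finally, $\partial_jG\le y_j-\Phi'(y_j)$. This excludes $y_j\in[2\theta,1/2)$ and gives $-\beta\le y_j<2\theta$.

It follows that $r_j(x)\le2\beta^2<1/16$, so $\chi(r_j)=1$ near $x$. Consequently

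$$\langle\nabla F(x),a_j\rangle=s_j-\delta\|a_j\|^2\big(1+\Psi'(s_j/\delta)y_j\big).$$

Since $|y_j|\le\beta$, this forces $s_j\ge3\delta/4-O(\delta^2)\ge\delta/2$. Then $\Psi(s_j/\delta)=1$, and

$$\partial_jF(x)=\partial_jG(x)-\delta^2<2\theta-\delta^2=-3\delta^2/4,$$

a contradiction. ∎

### B.2 The noise

If $K\ge1$, define for $b=0,\dots,\lfloor N/K\rfloor$ the bump

$$E_b(x)=\chi\Big(\frac{\|x-p_{(b-1)K}\|^2}{100K}\Big)\sum_{i=(b-1)K+1}^{bK}\Psi(y_i).$$

If $K=0$, there are no bumps.

The product rule gives $\|\nabla E_b\|\le C\sqrt K$ and $\|\nabla^2E_b\|\le C$. Each bump is supported within distance $4\sqrt K$ of its center, and hence within $\|x\|\le R$. The centers of $E_b$ and $E_{b'}$ have squared distance at least $(|b-b'|-1)K$. So only $O(1)$ supports meet at any point.

Let $\xi=(\xi_0,\xi_1,\xi',\xi'')$, with $\xi'\in\mathbb R^d$, have independent coordinates of density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Put

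$$F(x;\xi)=F(x)+N\xi_0+\xi_1Q(x)+\sqrt{N/d}\,\langle\xi',x\rangle+\sum_b\xi''_bE_b(x).$$

This function has mean $F$, is $C\sqrt N$-Lipschitz, and has a $C$-Lipschitz gradient. Also $F(0)-\inf F\le CN$. For a small constant $c_0$, the problem

$$f(x;\xi)=c_0\lambda^2F(x/\lambda;\xi)$$

therefore satisfies A1–A3.

### B.3 What a query reveals

For $0\le k<N$, let

$$\mathcal B_k=\{x:\|x-p_k\|^2\le1/8\},\qquad w_k(x)=-\delta\chi(\|x-p_k\|^2)(x-p_k).$$

The map $w_k$ is $1$-Lipschitz, has norm at most $1$, and vanishes outside $\mathcal B_k$. We say that $x$ *opens lock $k+1$* if $x\in\mathcal B_k$ and $s_{k+1}>\delta/4$. We call $x$ *$k$-blind* if $\|x\|\ge2R$, or if $|y_i|\le\theta/4$ for all $i>k$.

Obtain $F^{(k)}(x;\xi)$ from $F(x;\xi)$ by making the following changes for every $i>k$: delete $H_i$, replace $\Psi(y_i)$ and $\Phi(y_i)$ by $0$, and replace $\kappa(y_i)$ by $y_i^2$.

The function $F^{(k)}$ depends only on the first $k$ keys and locks. Indeed, $\|x_\perp\|^2+\sum_{i>k}y_i^2=\|x\|^2-\sum_{i\le k}y_i^2$, and each surviving bump is centered at some $p_i$ with $i\le k$.

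If $x$ is $k$-blind and $\|x\|<2R$, then $r_{k+1}(x)=\|x-p_k\|^2$ and $H_j(x)=0$ for $j>k+1$. If $\|x\|\ge2R$, all terms involving keys or locks vanish. So every $k$-blind point satisfies

$$F(x;\xi)=F^{(k+1)}(x;\xi).\tag{2}$$

If it does not open lock $k+1$, it also satisfies

$$F(x;\xi)=F^{(k)}(x;\xi)+\langle a_{k+1},w_k(x)\rangle.\tag{3}$$

The next lemma absorbs the last term into a small shift of the noise.

**Lemma 2.** *For each round there is a matrix $B$, determined by its query points and $v_1,\dots,v_k$, such that*

$$F^{(k)}(x;\xi)+\langle a,w_k(x)\rangle=F^{(k)}(x;\xi+Ba)$$

*for all $a,\xi$ and all query points $x$ of that round. Moreover $\mathbb E\|B\|_F^2\le\gamma^2$, where $\gamma^2=2d/N$ in case (a), $\gamma^2=C/M^2$ in case (b), and $\gamma^2=1/K^2$ in case (c). The expectation is needed only for the random direction in case (b).*

**Proof.** Write $w=w_k$. If no query lies in $\mathcal B_k$, take $B=0$.

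*Case (a).* Let $x\in\mathcal B_k$ and $\Delta=w(x)-w(x')$. Shift $\xi'$ by

$$\sqrt{d/N}\,\langle a,\Delta\rangle\,\frac{x-x'}{\|x-x'\|^2}.$$

This reproduces the difference between the two values. The remaining discrepancy is the same at both points. It is a linear form in $a$ of norm at most $1+\|x\|\le3\sqrt N$, which we absorb in $N\xi_0$. Thus $\|B\|_F^2\le(d+9)/N\le2d/N$.

*Case (b).* If $x$ or $x'=x+Mu$ lies in $\mathcal B_k$, both have norm at most $4\sqrt N\le R$. Hence

$$D:=Q(x')-Q(x)=M^2/2+M\langle x,u\rangle.$$

If $|\langle x,u\rangle|\le M/4$, shift $\xi_1$ by $\langle a,w(x')-w(x)\rangle/D$, a linear form of norm at most $4/M$. The common discrepancy has norm at most $1+32N/M$, and we absorb it in $N\xi_0$. This gives $\|B\|_F^2\le C/M^2$.

Otherwise use the matrix from case (a). Since $x$ is chosen before $u$, Chebyshev's inequality bounds the probability of this alternative by $256N/(dM^2)$. It contributes at most $512/M^2$ to the expectation.

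*Case (c).* Here $M\ge6$, so $K\ge1$ and only one query $x$ lies in $\mathcal B_k$. Take $b=\lfloor k/K\rfloor$. We have $y_i>1/2$ for $1\le i\le k$, and

$$\|x-p_{(b-1)K}\|\le\sqrt{2K}+8^{-1/2}\le2\sqrt K.$$

Thus $E_b(x)=K$. Every other query is at distance at least $M-2\sqrt K\ge4\sqrt K$ from the center, so $E_b$ vanishes there. The bump is unchanged in $F^{(k)}$ because $bK\le k$. Shift $\xi''_b$ by $\langle a,w(x)\rangle/K$. ∎

### B.4 The cost of one lock

**Lemma 3.** *Let $a\sim\mathcal N(0,I/n)$ in dimension $n$. Let $\xi^1,\dots,\xi^m$ have independent coordinates of density $\varphi$, and let $\omega$ be a random seed, all mutually independent. Suppose that $Z_t=\xi^t+B_ta$, where $B_t$ is a function of $(\omega,Z_1,\dots,Z_{t-1})$ and $\mathbb E\|B_t\|_F^2\le\gamma^2$. If $z_1,\dots,z_J$ are functions of $(\omega,Z_1,\dots,Z_m)$ with norm at most one, then*

$$\mathbb E\max\{0,\langle a,z_1\rangle,\dots,\langle a,z_J\rangle\}\le\frac{\pi\gamma\sqrt m}{n}+\sqrt{\frac{2\log(J+1)}n}.$$

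**Proof.** Write $\varphi$ also for the product density. Given $(\omega,Z)$, the density of $a$ is proportional to $e^{-n\|a\|^2/2}\ell(a)$, where $\ell(a)=\prod_t\varphi(Z_t-B_ta)$. The function $\ell$ is log-concave, bounded and $C^1$, with bounded gradient. By integration by parts, the posterior mean $\bar a$ satisfies

$$n\bar a=\mathbb E[\nabla\log\ell(a)\mid\omega,Z].$$

At the true $a$,

$$\nabla\log\ell(a)=-\sum_tB_t^\top\nabla\log\varphi(\xi^t).$$

The coordinates of $\nabla\log\varphi(\xi^t)$ are independent and centered, with variance $\int_{-1}^1\pi^2\sin^2(\pi s/2)\,ds=\pi^2$. The summands are therefore martingale differences, and Jensen's inequality gives $\mathbb E\|\bar a\|\le\pi\gamma\sqrt m/n$.

By the Brascamp–Lieb inequality [17], a density proportional to $e^{-n\|a\|^2/2}$ times a log-concave function has covariance at most $I/n$. Applying this to every exponential tilt of the posterior gives

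$$\mathbb E[e^{\langle z,a-\bar a\rangle}\mid\omega,Z]\le e^{\|z\|^2/(2n)}\qquad\text{for all }z.$$

The usual bound on the maximum of $J+1$ sub-Gaussian variables completes the proof. ∎

### B.5 Completing the proof

Take $\gamma$ from Lemma 2. In case (b), use the value from case (a) if it is smaller. Then $d^{-2}\le\gamma^2\le2d$ in all cases. Let $m=\lfloor c_1d^2/\gamma^2\rfloor$ for a small constant $c_1$. Each hypothesis of Proposition 2 implies

$$T\le Nm/8\le d^5.$$

We regard the algorithm as defined on all transcripts and run it against a surrogate oracle. The surrogate has a state $k$, initially $0$.

- If no query of the round opens lock $k+1$, it answers with the right side of (3).
- Otherwise it answers with $F^{(k+1)}(\cdot;\xi)$ and increases the state by one.

The surrogate stops if it reaches state $N$. We treat the output as one final, unanswered query.

*Step 1: the surrogate agrees with the true oracle.* Fix $i$. Condition on all locks, on $v_1,\dots,v_{i-1}$, and on all randomness of the algorithm, the samples and the directions. This determines every query made in a state $k<i$. By rotation invariance, $v_i$ is uniform on the unit sphere of a subspace of dimension at least $d-2N$. For each such query with $\|x\|<2R$,

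$$\mathbb P\big(|\langle v_i,x\rangle|>\theta/4\big)\le2e^{-cd/N}\le d^{-10}.$$

There are at most $N(Td^2+1)$ pairs of a key and a query. So, with probability $1-O(d^{-2})$, every query made in any state $k$ is $k$-blind. On this event, (2) and (3) show that the true and surrogate runs coincide.

*Step 2: each lock is slow with probability at least $1/2$.* Call lock $j$ *quick* if it opens within $m$ rounds after state $j-1$ is reached. Condition on all keys, the earlier locks, and the surrogate run up to that time. No answer so far has involved $a_j$, so its law is still $\mathcal N(0,I/n)$.

Consider a run that stays in state $j-1$ for the next $m$ rounds and always answers by (3), extending the algorithm past round $T$ if needed. Its queries agree with those of the surrogate run up to and including the round in which lock $j$ opens. By Lemma 2, its answers are functions of the observations $Z_t=\xi^t+B_ta_j$.

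Opening the lock requires $\langle a_j,x-p_{j-1}\rangle>\delta/4$ for one of at most $md^2$ queries $x\in\mathcal B_{j-1}$. For small $c_1$ and large $d$, the bound in Lemma 3 is at most $\delta/8$. By Markov's inequality, lock $j$ is quick with probability at most $1/2$.

*Step 3: the last key stays hidden.* To reach state $N$ within $Nm/8$ rounds, at least $7N/8$ locks must be quick. The expected number of quick locks is at most $N/2$, so this has probability at most $4/7$.

With probability at least $1/3$, therefore, the draw is admissible, the two runs coincide, and the output is $k$-blind for some $k<N$. Lemma 1 then gives $\|\nabla f(\hat x)\|\ge c_0\lambda\delta^2/2$ in the original coordinates. By averaging, the same probability bound holds for some fixed admissible draw. ∎

## C Proof of Proposition 3

Take $Q$ with $R=1$, take $w=w_0$, and draw $a\sim\mathcal N(0,I/d)$. With $\xi_0,\xi_1$ as above, set

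$$F(x;\xi)=(1+\xi_1/2)\,Q(x)+\langle a,w(x)\rangle+\xi_0,\qquad f(x;\xi)=\tfrac\mu2F(x/\mu;\xi).$$

Suppose that $3/4\le\|a\|^2\le2$. The term $\langle a,w\rangle$ has gradient and Hessian of norm $O(\delta)$, and it is supported where $\nabla^2Q=I$. For small $\delta$, every $f(\cdot;\xi)$ is therefore convex and $1$-Lipschitz.

If $x\in\mathcal B_0$ and $\|x'-x\|\ge1$, then $Q(x')-Q(x)\ge1/8$. As in Lemma 2, shifts of $\xi_1$ and $\xi_0$ absorb the dependence on $a$, now with $\gamma=O(1)$.

Let $z=\hat x/\mu$ if this point lies in $\mathcal B_0$, and let $z=0$ otherwise. For $T\le cd^2$, Lemma 3 and Markov's inequality give $\langle a,z\rangle\le\delta/4$ with probability at least $1/2$. So with probability at least $1/3$, this inequality and the norm condition both hold. In that case the mean function satisfies

$$F(\hat x/\mu)\ge-\delta^2/4,\qquad F(\delta a)=-\delta^2\|a\|^2/2\le-3\delta^2/8.$$

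Since $F>0$ outside $\mathcal B_0$, the global minimizer of $f$ lies in the unit ball. The excess value is thus always nonnegative, and it is at least $\mu\delta^2/16$ on this event. Averaging over $a$ completes the proof. ∎
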